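# Perturbative and non-perturbative gains of information over the optimal linear two layer network

Claude

*Autonomous unpublished manuscript*

PACS: 05.20; 87.30

Keywords: Mutual information, Infomax, Feynman diagrams, Hypercontractivity

**Abstract.** We ask whether a non-linearity can raise the information carried by a two layer network above that of the best linear network of the same size and output power. The source, the input noise and the output noise are non-degenerate Gaussians. We determine exactly when a gain exists. With equal numbers of inputs and outputs it exists at every positive power unless the source is white, and a transfer function common to all units suffices. Nevertheless, with at least as many outputs as inputs, every non-linear perturbation loses information at second order below an explicit threshold. This threshold is exact when the linear optimum leaves an output direction unused. Finally, when the signal-to-noise ratio $\gamma$ tends to zero with everything else fixed, the largest possible gain either vanishes or equals $\exp[-(a+o(1))/\gamma^2]$. We compute $a$ in terms of the Gaussian isoperimetric function.

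## 1 Introduction

Our aim is to compare the optimal linear network for a noisy Gaussian source with all the non-linear networks that use the same resources.

Korutcheva, Del Prete and Nadal [1] calculated the first order correction to the mutual information caused by a weak non-linearity, local or non-local, at fixed couplings. Diagrammatic rules for higher orders were given in [2]. Suppose instead that the couplings are optimal and the output power is held fixed. As we show below, the first order correction then cancels for every non-linearity. Is anything left to gain, and can the diagrams detect it? We find that there is generically a gain, but that at low signal-to-noise ratio it is smaller than every power of that ratio. It is produced by rare bursts of activity, and we determine its exponent by matching upper and lower bounds.

The linear Infomax problem has a classical solution [3, 4, 5, 6]. Non-linear transfer functions have been optimized analytically for vanishing noise [7] and numerically for natural images [8]. Linear encoders are optimal when the constraint is on information rather than on power [9]. The matching conditions of [10] tell when uncoded transmission is as good as long block codes, but their failure does not supply a better code of the same dimension. The closest work we know is [11], on the mean square error. There linear maps are shown to be stationary for Gaussian vectors and are improved numerically, and optimal scalar maps are reported to become linear at low signal-to-noise ratio.

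Several of our tools are borrowed. Hermite expansions of second variations of entropies appear in [12], and rare strong signals are known as flash signalling [13]. We also use Nelson's inequality [14], the duality between such inequalities and entropy inequalities [15], and the variational bound of [16].

Section 2 describes the model and its linear optimum. Section 3 adds an exact remainder to the formula of [1]. The second order diagrams are evaluated in Section 4. In Section 5 we construct networks that beat the linear one, and in Section 6 we bound the gain of all networks. Some remarks close the paper.

## 2 The network model

The input $x\in\mathbb R^N$ is a centered Gaussian vector whose covariance $C$ has eigenvalues $c_1\ge\dots\ge c_N>0$. The noises $\nu\in\mathbb R^N$ and $z\in\mathbb R^M$ are white and Gaussian, with variances $b_0>0$ and $b>0$. The three vectors are independent. We choose units with $b=1$ and use natural logarithms.

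In the eigenbasis of $C$, introduce the standard Gaussian vectors $s=C^{-1/2}x$ and $y=(C+b_0)^{-1/2}(x+\nu)$. Then
$$s=R^{1/2}y+(1-R)^{1/2}\xi,\qquad R={\rm diag}(r_i),\qquad r_i=\frac{c_i}{c_i+b_0},$$
with $\xi$ standard Gaussian and independent of $y$. We write $r=r_1$, and $m$ for the multiplicity of $c_1$.

A general network with output power at most $\gamma>0$ is a measurable map $F$ with
$$V=F(y)+z,\qquad \langle|F|^2\rangle\le\gamma .$$
In the local case $F_j=G(h_j)$, where $h=J(x+\nu)\equiv Wy$. Let $I[F]$ be the mutual information between $x$ and $V$. Its supremum over all networks is $I_{\max}(\gamma)$, and over the linear ones $I_{\rm lin}(\gamma)$.

For $F=Wy$ the information is
$$I_0(W)=\frac12\ln\frac{\det(1+A)}{\det(1+B)},\qquad A=WW^T,\qquad B=W(1-R)W^T .$$
Let $p_1\ge p_2\ge\dots$ be the eigenvalues of $W^TW$, with $p_i=0$ for $i>\min(M,N)$. The determinant of a sum of two positive semidefinite matrices is at least the product of the sums of their similarly ordered eigenvalues [17]. Applied to $(1-R)^{-1}+W^TW$, this gives $\det(1+B)\ge\prod_i[1+(1-r_i)p_i]$.

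Hence an optimal $W$ is diagonal, with $W_{ii}=\sqrt{p_i}$. The remaining problem is strictly concave in the $p_i$. Its solution has $\sum p_i=\gamma$ and, for a multiplier $0<\lambda<r$,
$$\kappa_i\equiv\frac{r_i}{1+(1-r_i)p_i}=\lambda(1+p_i)\ \text{ if }p_i>0,\qquad r_i\le\lambda\ \text{ if }p_i=0,\ i\le\min(M,N). \tag{1}$$
This $W$ maximizes
$$L[F]=I[F]-\tfrac\lambda2\langle|F|^2\rangle$$
among affine maps of any power. We call the maximum $L_0$.

The quantity that governs the gain is
$$\omega=\max_{i\le N}\kappa_i-\lambda(1+p_M)\ \ge0 .$$
By (1), $\omega=0$ if and only if
$$M\le N,\qquad c_1=\dots=c_M,\qquad\text{and, if }M<N,\quad r_{M+1}\le\frac r{1+(1-r)\gamma/M}. \tag{2}$$
For small $\gamma$ the power is shared equally by $\min(m,M)$ modes. Then $\lambda=r-O(\gamma)$, $\omega=0$ if $m=M$, and
$$\omega\sim\frac{r\gamma}m\quad(m<M),\qquad \omega\sim\frac{r(1-r)\gamma}M\quad(m>M). \tag{3}$$

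## 3 The mutual information

### 3.1 The exact remainder

Write $F=Wy+g(y)$, for any $W$ and any square integrable $g$. Let $P$ be the law of $(s,y,V)$, and $P_0$ the same law for $g=0$. The corresponding averages are $\langle\cdot\rangle$ and $\langle\cdot\rangle_0$, and norms refer to $P_0$. We have
$$\Lambda\equiv\frac{dP}{dP_0}=e^{g\cdot\zeta-|g|^2/2},\qquad \zeta=V-Wy .$$
Averaging under $P$ the identity
$$\ln\frac{P_0(s|V)}{P(s)}=I_0+\tfrac12V^T(1+A)^{-1}V-\tfrac12(V-Jx)^T(1+B)^{-1}(V-Jx),$$
we obtain
$$I[F]=I_0(W)+\Delta_1-\tfrac12\langle g^TDg\rangle+K,\qquad K=\Big\langle\ln\frac{P(s|V)}{P_0(s|V)}\Big\rangle . \tag{4}$$
Here $D=(1+B)^{-1}-(1+A)^{-1}\ge0$, and
$$\Delta_1=\langle g^T(1+A)^{-1}h\rangle-\langle g^T(1+B)^{-1}J\nu\rangle$$
is the first order term of [1].

Since $\langle J\nu|y\rangle=W(1-R)y$, the term $\Delta_1$ vanishes when $g$ is orthogonal to the linear functions. At the optimal $W$, eq. (1) gives $\Delta_1=\lambda\langle g\cdot Wy\rangle$ and $D=\lambda A$. Thus $\Delta_1$ is cancelled by its cost in power:
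$$L[F]-L_0=K-\tfrac\lambda2\langle g^T(1+A)g\rangle . \tag{5}$$

### 3.2 A bound on the remainder

Under $P_0(\cdot|V)$ the pair $(y,s)$ is Gaussian. Its largest squared canonical correlation $\kappa=\kappa(W)\le r$ satisfies
$$\frac\kappa{1-\kappa}=\frac1{b_0}\big\|C^{1/2}(1+W^TW)^{-1}C^{1/2}\big\|_{\rm op} . \tag{6}$$
At the optimal $W$ we have $\kappa=\max_i\kappa_i$.

For a Gaussian pair with squared canonical correlations at most $\kappa$, Nelson's inequality [14] reads
$$\langle\chi(y)\chi'(s)\rangle\le\|\chi\|_k\|\chi'\|_{k'}\qquad\text{if }k,k'>1,\quad(k-1)(k'-1)\ge\kappa .$$
Take any other law of the pair. Let $\mathcal D_y$, $\mathcal D_s$ and $\mathcal D_{s|y}$ be the relative entropies of its marginals and of its conditional law with respect to the Gaussian ones. Choose for $\chi^k$ and $\chi'^{k'}$ the marginal density ratios. The Gibbs variational inequality then gives $\mathcal D_y/k+\mathcal D_s/k'\le\mathcal D_y+\mathcal D_{s|y}$. With $k=1+\kappa/\eta$ and $k'=1+\eta$ this implies
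$$\mathcal D_s\le\kappa(1+1/\eta)\mathcal D_y+(1+\eta)\mathcal D_{s|y},\qquad\eta>0 . \tag{7}$$

For the law $P(\cdot|V)$ the last term is zero. Letting $\eta\to\infty$ and averaging over $V$, we find
$$0\le K\le\kappa\langle\ln\Lambda\rangle=\tfrac\kappa2\langle|g|^2\rangle . \tag{8}$$
By (5), $L[F]-L_0\le\frac\omega2\langle|g|^2\rangle$. So $\omega=0$ implies $I_{\max}=I_{\rm lin}$. This implication can also be deduced from [9] and Shannon's capacity formula.

## 4 Diagrams of second order

In this section $M\ge N$ and $W$ is optimal. Consider a family $F_\epsilon=Wy+\epsilon g+o(\epsilon)$, with the error measured in $L^2$, and let $\phi(a)=a\ln a-a+1$.

The variables $(\Lambda_\epsilon-1)/\epsilon$ tend to $g\cdot\zeta$ in $L^1(P_0)$. The non-negative variables $\phi(\Lambda_\epsilon)/\epsilon^2$ tend to $(g\cdot\zeta)^2/2$ in probability, and their means tend to its mean, so they are uniformly integrable. By Jensen's inequality the same holds with $\Lambda_\epsilon$ replaced by a conditional expectation. Thus (5) gives $L[F_\epsilon]-L_0=\frac12\epsilon^2H(g)+o(\epsilon^2)$, where
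$$H(g)=\|\langle g\cdot\zeta|s,V\rangle_0\|_2^2-\|\langle g\cdot\zeta|V\rangle_0\|_2^2-\lambda\langle g^T(1+A)g\rangle .$$

Wick polynomials of different degrees do not mix in $H$. On affine functions $H\le0$, by the optimality of $W$. It remains to treat
$$g_j=\sum g^j_{i_1\dots i_n}:\!y_{i_1}\cdots y_{i_n}\!:\,,\qquad n\ge2,$$
with coefficients symmetric in the lower indices.

As in [1], $g\cdot\zeta$ is a vertex with $n$ solid lines and one wiggly line. Conditioning replaces each factor of a Wick product by its conditional mean, and the squared norm joins two such vertices. There are $n!$ direct diagrams, in which the two wiggly lines meet, and $n\cdot n!$ exchange diagrams, in which each meets a solid line. The propagators are diagonal. With $\beta_i=p_i/(1+p_i)$ and $\alpha_i=\beta_i+\kappa_i(1-\beta_i)$, they are:

| conditioning | solid–solid | wiggly–wiggly | mixed |
|---|---|---|---|
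| $s,V$ | $\alpha_i$ | $1-\beta_i+\lambda p_i$ | $(1-\kappa_i)\sqrt{\beta_i(1-\beta_i)}$ |
| $V$ | $\beta_i$ | $1-\beta_i$ | $\sqrt{\beta_i(1-\beta_i)}$ |

Let $\mathbf k$ stand for $n-1$ lower indices, and $\alpha_{\mathbf k},\beta_{\mathbf k}$ for the corresponding products. Define
$$\lambda\sigma=\alpha_i\alpha_{\mathbf k}-\beta_i\beta_{\mathbf k},\qquad \lambda\theta=\alpha_{\mathbf k}(1-\kappa_i)(1-\kappa_j)-\beta_{\mathbf k}.$$
The sum of the diagrams is
$$\begin{aligned}\frac{H(g)}{\lambda\,n!}=&-\sum_{i,j,\mathbf k}\big[(1-\sigma)(1-\beta_j)+\beta_j+(1-\alpha_i\alpha_{\mathbf k})p_j\big](g^j_{i\mathbf k})^2\\&+n\sum_{i,j,\mathbf k:\ p_ip_j>0}\theta\sqrt{\beta_i(1-\beta_i)\beta_j(1-\beta_j)}\;g^j_{i\mathbf k}\,g^i_{j\mathbf k}.\end{aligned}\tag{9}$$

Put $\bar\alpha=(1+\lambda)/2$ and $\bar\beta=(1-\lambda)/2$, and suppose that $\beta_1<\bar\beta$. By (1), $\alpha_i-\beta_i\le\lambda$ and hence $\alpha_i<\bar\alpha$. When $p_i>0$ we have $\alpha_i-\beta_i=\lambda$ and $\lambda\le\kappa_i\le\lambda/\bar\alpha$.

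The numbers $S_l=\sum_{k=0}^l\bar\alpha^k\bar\beta^{l-k}$ are non-increasing, with $S_0=S_1=1$ and $S_2=1-\bar\alpha\bar\beta$. Telescoping the products gives $\sigma<S_{n-1}$ and, for $p_ip_j>0$,
$$-4\bar\beta^{\,n-1}\le\theta\le4\bar\beta^2S_{n-2}-\beta_{\mathbf k}. \tag{10}$$
The brackets in (9) are therefore positive. Apply $2|ab|\le a^2+b^2$ to the exchange terms. It follows that $H$ is negative definite provided that, for $p_ip_j>0$,
$$n|\theta|<\frac{1-\sigma}{\beta_j}+\frac{2-\bar\alpha^2}{1-\beta_j}. \tag{11}$$

**Case $n\ge3$.** By Cauchy–Schwarz the right side of (11) exceeds
$$\Big(\sqrt{\bar\alpha\bar\beta}+\sqrt{2-\bar\alpha^2}\Big)^2\ge1+4\bar\beta\ge6\bar\beta .$$
Comparison with the binomial expansion of $(\bar\alpha+\bar\beta)^{n-1}=1$ gives
$$n\bar\beta S_{n-2}\le\frac n{n-1}\big[1+(n-3)2^{1-n}\big]\le\frac32 .$$
Also $4n\bar\beta^{n-1}\le6\bar\beta$. Hence (10) gives $n|\theta|\le6\bar\beta$, and (11) holds.

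**Case $n=2$.** Now $\sigma\le\alpha_k+\beta_i<\beta_k+\bar\alpha$, so the right side of (11) exceeds $2(\bar\beta-\beta_k)+1/(1-\beta_j)$. By (10), $2\theta\le1+2\bar\beta-2\beta_k$, which settles $\theta\ge0$. If $\theta<0$, then $p_k>0$ and
$$-\lambda\theta=\alpha_k[1-(1-\kappa_i)(1-\kappa_j)]-\lambda\le\bar\alpha-\bar\beta(1-\kappa_j)-\lambda=\bar\beta\kappa_j .$$
Thus $2|\theta|\le1/(1-\beta_j)$, and (11) holds again.

Conversely, let $p_M=0$, and feed the unused output with $g_M=y_1^2-1$. Eq. (9) gives $H=4\lambda(\beta_1-\bar\beta)$. The power is kept fixed by rescaling $W$ by a factor $1-O(\epsilon^2)$. Finally, by (1), the sign of $\bar\beta-\beta_1$ is that of $1/p_1-p_1-c_1/b_0$. We have obtained:

**Theorem 1.** *Let $M\ge N$ and let $W$ be the linear optimum. If*
$$\frac1{p_1}-p_1>\frac{c_1}{b_0}, \tag{12}$$
*then every family $F_\epsilon=Wy+\epsilon g+o(\epsilon)$ of power at most $\gamma$, with $g\in L^2$ not affine, has $I[F_\epsilon]\le I_{\rm lin}-c\epsilon^2$ for some $c>0$ and all small $\epsilon$. If the inequality (12) is reversed and $p_M=0$, a quadratic non-linearity increases the information at order $\epsilon^2$, at fixed power.*

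At higher power even the sigmoid of [1] can gain. Take $N=1$, $\gamma\ge2$ and $W=\sqrt\gamma\,e$, where the unit vector $e$ has first component $M^{-1/4}$ and all the others equal. Take $G(h)=\tanh(\sqrt\epsilon\,h)/\sqrt\epsilon$, rescaled to fixed power. The linear part of $g$ only rotates $e$. Its cubic Wick part points along $(e_j^3)_j$, which becomes orthogonal to $e$ as $M\to\infty$. In such directions (9) is a positive multiple of $\alpha_1^2+\alpha_1\beta_1+\beta_1^2-1>0$, so $H>0$ for large $M$.

## 5 Rare bursts of activity

We now show that a gain exists whenever $\omega>0$, whether or not (12) holds. We write $a_\pm=\max(\pm a,0)$.

### 5.1 A general estimate

Let $W$ be optimal. Fix $t\ge4$, a unit vector $u\in\mathbb R^N$, and $w\in\mathbb R^M$ with $w^T(1+A)w=1$. The events $E_\pm=\{\pm u\cdot y>t\}$ have a union $E$ of probability $P_E\asymp e^{-t^2/2}/t$. Let $F$ be odd and equal to $Wy$ outside $E$.

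Any conditional density $Q$ gives the bound $I[F]\ge\langle\ln[Q(s|V)/P(s)]\rangle$ [16]. We choose
$$Q(s|V)=(1-\chi_+-\chi_-)P_0(s|V)+\chi_+P(s|y=tu)+\chi_-P(s|y=-tu),$$
with weights $\chi_\pm=t^{-1}\min\big(1,e^{t(\pm w\cdot V-t)}\big)$.

Outside $E$ we keep only the first term of $Q$. Its weight costs at most $2\langle\chi_++\chi_-\rangle_0=O(P_E)$, because $w\cdot V$ is standard Gaussian under $P_0$.

On $E_+$ we keep only the second term; $E_-$ is symmetric. Relative to the linear network, the contribution to $L$ is $\ln\chi_+-\frac\lambda2|F|^2$ plus
$$\ln\frac{P(s|y=tu)}{P_0(s|V=Wy+z)}+\frac\lambda2|Wy|^2 .$$
This last expression is a constant plus a quadratic form in $(t,y-tu,\xi,z)$. Given $E_+$, the vector $y-tu$ has mean $O(1/t)$ and bounded variance. Up to $O(1)$ the conditional average is therefore the term in $t^2$, which by (1) is
$$\frac{t^2}2\sum_i\Big[\frac{\kappa_i}{1+p_i}+\lambda p_i\Big]u_i^2=\frac{t^2}2\sum_i\kappa_iu_i^2 .$$
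Collecting the terms, uniformly for bounded $\gamma$,
$$\frac{L[F]-L_0}{P_E}\ge\frac{t^2}2\sum_i\kappa_iu_i^2-\Big\langle\frac\lambda2|F|^2+t(w\cdot V-t)_-\Big|E_+\Big\rangle-\ln t-O(1). \tag{13}$$

In the constructions below the power of $F$ is $\gamma+O(t^2P_E)$, and is continuous in $\gamma$ at fixed $t$. By the intermediate value theorem we can start from a value $\gamma'=\gamma+O(t^2P_E)$ for which the final power is exactly $\gamma$. With $\lambda$ and $L_0$ taken at $\gamma'$, we have $L_0\ge I_{\rm lin}(\gamma)-\lambda\gamma/2$. A lower bound on $L[F]-L_0$ is then a lower bound on $I[F]-I_{\rm lin}(\gamma)$.

### 5.2 Bursts in the quietest output

Let $u$ be the axis on which $\kappa_i$ is largest, and let $e_M$ be the last output axis. Choose $w=e_M/\sqrt{1+p_M}$, and $F=\pm\sqrt{1+p_M}\,(t+\tau)e_M$ on $E_\pm$, with $\tau$ fixed. The right side of (13) becomes
$$\frac{\omega t^2}2-t\Big[\lambda(1+p_M)\tau+\Big\langle\Big(\tau+\frac{z_M}{\sqrt{1+p_M}}\Big)_-\Big\rangle\Big]-\ln t-O(1). \tag{14}$$
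If $\omega>0$, this is positive for large $t$.

As $\gamma\to0$, the square bracket tends to $\langle\varrho_r(\tau+z_M)\rangle$, where $\varrho_r(a)=ra_++(1-r)a_-$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The derivative of this average in $\tau$ is $\Phi(\tau)-(1-r)$, and so
$$\min_\tau\langle\varrho_r(\tau+z_M)\rangle=\varphi(\Phi^{-1}(r))\equiv\mathcal U(r). \tag{15}$$
This is the Gaussian isoperimetric function. Take the minimizing $\tau$ and $t=2(1+\epsilon)\mathcal U(r)/\omega$, with $\epsilon>0$ arbitrary. For $m\ne M$ and small $\gamma$, the expression (14) exceeds $1$. Hence
$$I_{\max}-I_{\rm lin}\ge\exp\Big[-(2+o(1))\frac{\mathcal U(r)^2}{\omega^2}\Big]. \tag{16}$$

### 5.3 A local transfer function

Suppose that $p_1>p_M$. By Horn's theorem [18], every vector majorized by the spectrum of $A$ is its diagonal in some orthonormal basis. Perturbing the constant vector, we find a basis in which one diagonal element $a=e^TAe$ is strictly the largest and is not an eigenvalue. Since $z$ is isotropic, we may take this basis as the output units. Give all of them the transfer function
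$$G(h)=h+\frac{d\,t}{\sqrt a}\,{\rm sgn}(h)\,\mathbf 1\big(|h|>t\sqrt a\big),\qquad d>0 .$$

The units other than $e$ reach the jump with probability $O(e^{-(1+c)t^2/2})$ for some $c>0$. The integrand of the variational bound is $O(t^2+|s|^2+|y|^2+|z|^2)$, so by Hölder's inequality these units change the bound by $o(P_E)$. We can thus use (13) with $u=W^Te/\sqrt a$.

Given $E_+$, $F/t$ tends in $L^2$ to $v=(A+d)e/\sqrt a$ as $t\to\infty$. Using (1), we compute
$$a\Big[\sum_i\kappa_iu_i^2-\lambda|v|^2\Big]=\lambda(a-2ad-d^2),$$
$$a\big[v^T(1+A)^{-1}v-1\big]=2d-1+(1-d)^2\,e^T(1+A)^{-1}e .$$
At $d=\sqrt{a^2+a}-a$ the first expression vanishes. The second would vanish there if $e^T(1+A)^{-1}e$ were $1/(1+a)$. It is therefore positive, by the strict Jensen inequality.

For slightly smaller $d$ both expressions are positive. Choosing $w\propto(1+A)^{-1}v$ gives $w\cdot v>1$, and the right side of (13) grows like $t^2$. Finally we smooth $G$ by convolution and rescale it to restore the power. The strict gain survives, because the mutual information is lower semicontinuous. Together with Section 3.2, this proves:

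**Theorem 2.** *For every $\gamma>0$, $I_{\max}=I_{\rm lin}$ if and only if (2) holds. If $p_1>p_M$, the linear optimum is beaten by a local network whose units share one smooth, odd, increasing transfer function. This is the case for all $M>N$, and for $M=N$ unless $C$ is a multiple of the identity.*

## 6 The largest gain at low signal-to-noise ratio

It remains to show that no network improves the exponent in (16). Subtracting the mean and projecting on the linear functions, write
$$F=Wy+g,\qquad\langle g\rangle=0,\qquad\langle gy^T\rangle=0,\qquad\langle|g|^2\rangle=\delta^2=e^{-q}>0 .$$
Here $W$ need not be optimal, and ${\rm Tr}A+\delta^2\le\gamma$. All estimates refer to $\gamma\to0$ at fixed $C,b_0,N,M$, uniformly in $W$ and $g$. In particular $q\to\infty$ and $\kappa\to r$. We write $\langle X;E\rangle=\langle X\mathbf 1_E\rangle$.

We shall sharpen (8) to
$$K\le\frac{\delta^2}2\Big[\kappa-\frac{2\,\mathcal U(r)-o(1)}{\sqrt{2q}}\Big]. \tag{17}$$

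Let $E=\{|g|^2>\vartheta q\}$, where $\vartheta>0$ is a constant fixed below. Let $\delta_1^2=\langle|g|^2;E\rangle$ and $\delta_0^2=\delta^2-\delta_1^2$. Note that $P_E=O(\delta^2/q)$. Define
$$a_1=\langle\Lambda\mathbf 1_E|s,V\rangle_0,\qquad 1+f_1=\langle\Lambda\mathbf 1_{E^c}|s,V\rangle_0,$$
and define $a_2,f_2$ by conditioning on $V$ alone. With $\psi(a)=a\ln a$,
$$K=\langle\psi(1+f_1+a_1)-\psi(1+f_2+a_2)\rangle_0 .$$

For $a\ge0$ and $f\ge-1$ one has
$$|\psi(1+f+a)-\psi(1+f)-a\ln_+a|\le2a+2|f|\sqrt a .$$
Indeed, the difference is the sum of $(1+f)\ln[1+a/(1+f)]\in[0,a]$ and $a[\ln(1+f+a)-\ln_+a]$. The latter is at most $a+a|f|/(1+a)$. It is always at least $-\sqrt a$, and is at least $-a$ if $f\ge-1/2$.

Also $0\le\psi(1+f)-f\le f^2/2+|f|^k$ for $2<k\le3$, and $\langle f_1\rangle_0=\langle f_2\rangle_0$. Consequently
$$K\le\tfrac12\|f_1\|_2^2+\|f_1\|_k^k+4P_E+4\|f_1\|_2\sqrt{P_E}+K_E,\qquad K_E=\langle\ln_+a_1-\ln_+a_2;E\rangle . \tag{18}$$

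### 6.1 Contribution of the small amplitudes

Under $P_0$, the covariance of $y$ given $(s,V)$ is $\Sigma=[(1-R)^{-1}+W^TW]^{-1}$. The squared canonical correlations between $y$ and $(s,V)$ are therefore at most $r+\gamma$, which stays below $1$. Hence there are fixed exponents $1<k'<2<k<3$ and $l<\infty$ with
$$\|\langle\chi(y)\Psi(\zeta)|s,V\rangle_0\|_k\le\|\chi\|_{k'}\|\Psi\|_l . \tag{19}$$
To see this, separate $\Psi$ by the conditional and then the ordinary Hölder inequality, with $l$ large, and apply Nelson's inequality to $|\chi|^{l/(l-1)}$.

Let $g_0=g\mathbf 1_{E^c}$. Taylor's formula gives $\Lambda\mathbf 1_{E^c}-1=g_0\cdot\zeta+\rho-\mathbf 1_E$, where
$$|\rho|\le|g_0|^2\Psi,\qquad\Psi=\big[1+(|\zeta|+\sqrt{\vartheta q})^2\big]e^{\sqrt{\vartheta q}\,|\zeta|},\qquad\|\Psi\|_l=O(q\delta^{-2l\vartheta}).$$
The $L^{k'}$ norms of $|g_0|^2$ and $\mathbf 1_E$ are $O(q\delta^{2/k'})$. Fix $\vartheta$ so that $2l\vartheta<2/k'-1$. By (19), the contribution of $\rho-\mathbf 1_E$ to $f_1$ has $L^k$ norm $O(\delta^{1+c})$ for some $c>0$. The same holds for the affine part of $g_0$, which is minus that of $g\mathbf 1_E$ and has norm $O(\delta P_E^{1/4})$.

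For the rest of $g_0$ we use the diagrams of Section 4. For general $W$ the solid and mixed propagators are $1-\Sigma$ and $\Sigma W^T$, of norms at most $r+\gamma$ and $\sqrt\gamma$. The wiggly propagator has norm at most $1$. In degree $n\ge2$ the squared norm is thus multiplied by at most
$$(r+\gamma)^n+n\gamma(r+\gamma)^{n-1}\le r^2+O(\gamma).$$
We conclude that $\|f_1\|_k=O(\delta)$ and $\|f_1\|_2\le(r+o(1))\delta_0+O(\delta^{1+c})$. The cross term in (18) is at most $\frac14(r-r^2)\delta_0^2+O(\delta^2/q)$, and so
$$K\le\Big[\frac{r+r^2}4+o(1)\Big]\delta_0^2+K_E+O(\delta^2/q). \tag{20}$$

### 6.2 Contribution of the large amplitudes

We may assume $P_E>0$. Under $\bar P=P(\cdot|E)$, the laws of $s$ and of $y$ given $V$ have densities $a_1/a_2$ and $\Lambda\mathbf 1_E/a_2$ relative to those under $P_0$. The law of $s$ given $(y,V)$ is unchanged.

Let $E'=E\cap\{a_1>1\}$. The law $P(\cdot|E')$ has relative entropy $\ln[P_E/P(E')]$ with respect to $\bar P$. By the chain rule this also bounds each of its conditional relative entropies with respect to $\bar P$. Apply (7) to $P(\cdot|E',V)$, average over $V$, and use $P(E')\ln[P_E/P(E')]\le P(E\setminus E')$. We get
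$$\Big\langle\ln\frac{a_1}{a_2};E'\Big\rangle\le\kappa\Big(1+\frac1\eta\Big)\Big[\Big\langle\ln\frac\Lambda{a_2};E'\Big\rangle+P_E\Big]+(1+\eta)P(E\setminus E'),$$
which is trivially true also when $P(E')=0$.

The negative part of a log density ratio has mean at most $1$, and $\langle\ln a_2;E\rangle\ge P_E\ln P_E$. The square bracket is therefore at most $\frac12\delta_1^2+P_E\ln(1/P_E)+2P_E=O(\delta^2)$.

Choose $\eta=\kappa\vartheta q/8$ and put $X=\ln a_2$. Since $K_E\le\langle\ln(a_1/a_2)-X_-;E'\rangle$,
$$K_E\le\langle\kappa\ln\Lambda-\varrho_\kappa(X);E'\rangle+\eta P(E\setminus E')+O(\delta^2/q).$$
Under $P$ we have $\ln\Lambda=\frac12|g|^2+g\cdot z\ge\frac14|g|^2-|z|^2$. Thus $\eta\le\kappa\ln\Lambda-\kappa|g|^2/8+|z|^2$ on $E$, and
$$K_E\le\tfrac\kappa2\delta_1^2-\langle T;E\rangle+O(\delta^2/q),\qquad T=\min\big(\varrho_\kappa(X),\kappa|g|^2/8\big). \tag{21}$$

The loss $T$ cannot be avoided, because the output noise makes $X$ fluctuate. Let $\mu_n(v)=\langle e^{-|v-F|^2/n};E\rangle$. The density of $V$ restricted to $E$ is $\mu=(2\pi)^{-M/2}\mu_2$, and $X=\ln\mu(V)-\ln P_0(V)$. The inequality $|a+b|^2\le2|a|^2+2|b|^2$ gives
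$$e^{-|z|^2/2}\mu_2(V)\le\mu_4(F(y))\le e^{|z|^2/4}\mu_8(V).$$
Moreover $\langle\mu_8(V)/\mu(V);E\rangle=\int\mu_8=O(P_E)$. Hence $\langle|\ln\mu(V)-\ln\mu_4(F(y))|;E\rangle=O(P_E)$. Expanding the quadratic function $\ln P_0(F+z)$, we find
$$X=X_0(y)+z^T(1+A)^{-1}F(y)+\mathcal E,\qquad\langle|\mathcal E|;E\rangle=O(P_E), \tag{22}$$
for some function $X_0$. Fix $\epsilon>0$ and divide $E$ into three parts, each determined by $y$.

**Case 1: $|y|>\gamma^{-1/4}|g|$.** Here $|y|^2>16q$ for small $\gamma$. This part contributes only $O(\delta^4)$ to $\delta_1^2$, and we use $T\ge0$. In the other two parts $|Wy|\le\gamma^{1/4}|g|$, so both $|F|$ and $|(1+A)^{-1}F|$ equal $(1+o(1))|g|$.

**Case 2: the remaining points with $|g|^2\le2(1+\epsilon)q$.** Since $T$ is 1-Lipschitz in $X$, dropping $\mathcal E$ in (22) costs $O(P_E)$. Now average over $z$ at fixed $y$. The cutoff $\kappa|g|^2/8$, divided by the standard deviation $(1+o(1))|g|$, tends to infinity. By (15), whatever $X_0$ is, the average is at least
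$$(\mathcal U(r)-o(1))\,|g|\ge\frac{\mathcal U(r)-o(1)}{\sqrt{2(1+\epsilon)q}}\,|g|^2 .$$

**Case 3: the remaining points with $|g|^2>2(1+\epsilon)q$.** With probability at least $1/2$ we have $|z|^2\le2M$, and then $|V|=(1+o(1))|g|$. If in addition $\mu(V)\ge e^{-(1+\epsilon/2)q-|V|}$, then
$$X\ge(\tfrac12-o(1))|g|^2-(1+\epsilon/2)q,$$
and so $T\ge c_\epsilon|g|^2$ with $c_\epsilon>0$. The values of $V$ violating the condition on $\mu$ contribute $O(\delta^{2+\epsilon})$ to $\langle|V|^2;E\rangle=\int|v|^2\mu(v)\,dv$.

Adding the three parts gives
$$\langle T;E\rangle\ge\frac{\mathcal U(r)-o(1)}{\sqrt{2(1+\epsilon)q}}\,\delta_1^2-O(\delta^2/q).$$
Insert this in (21) and (20). The coefficient of $\delta_1^2$ tends to $r/2$, which is larger than the limit $(r+r^2)/4$ of the coefficient of $\delta_0^2$. Since $\epsilon$ is arbitrary, (17) follows.

### 6.3 The exponent

Suppose that $I[F]>I_{\rm lin}(\gamma)$, and let $D_{\min}\ge0$ be the least eigenvalue of $D$. In (4) we have $\Delta_1=0$, and $L[Wy]\le L_0$. Therefore
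$$0<I[F]-I_{\rm lin}\le\frac{\delta^2}2\Big[\kappa(W)-\lambda-D_{\min}-\frac{2\,\mathcal U(r)-o(1)}{\sqrt{2q}}\Big]. \tag{23}$$
As $\kappa-\lambda\le r-\lambda=O(\gamma)$, this forces $q\ge c/\gamma^2$. By (4) and (8), then, $I_0(W)\ge I_{\rm lin}-o(\gamma^2)$.

Put $\Gamma=W^TW/\gamma$ and $m'=\min(m,M)$, and compare the expansions
$$2I_0(W)=\gamma\,{\rm Tr}R\Gamma-\frac{\gamma^2}2{\rm Tr}\big[\Gamma^2-((1-R)\Gamma)^2\big]+O(\gamma^3),$$
$$2I_{\rm lin}=r\gamma-\frac{r(2-r)}{2m'}\gamma^2+O(\gamma^3).$$
The first order shows that every limit point of $\Gamma$ has trace $1$ and is supported on the top eigenspace of $C$. Its rank is thus at most $m'$. Since ${\rm Tr}R\Gamma\le r$, the second order shows that its square has trace at most $1/m'$. So it is $1/m'$ times a projection of rank $m'$.

If $m<M$, this is the projection on the whole top eigenspace, and (6) gives $\kappa(W)=\max_i\kappa_i+o(\gamma)$. If $m>M$, we use $\kappa(W)\le r=\max_i\kappa_i$, and $D=WRW^T+O(\gamma^2)$ gives $D_{\min}=r\gamma/M+o(\gamma)$. In both cases
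$$\kappa(W)-\lambda-D_{\min}\le\omega+o(\gamma).$$
Eq. (23) now gives $q\ge(2-o(1))\,\mathcal U(r)^2/\omega^2$ and $I[F]-I_{\rm lin}\le e^{-q}$. Combining this with (16) and (3), we reach the final result.

**Theorem 3.** *Fix $C$, $b_0>0$, $N$ and $M$. Let $m$ be the multiplicity of $c_1$, $r=c_1/(c_1+b_0)$ and $\mathcal U=\varphi\circ\Phi^{-1}$. If $m=M$, then $I_{\max}=I_{\rm lin}$ for small $\gamma$. Otherwise*
$$\lim_{\gamma\to0}\gamma^2\ln\big[I_{\max}(\gamma)-I_{\rm lin}(\gamma)\big]=\begin{cases}-2\left[\dfrac{m\,\mathcal U(r)}{r}\right]^2,&m<M,\\[3mm]-2\left[\dfrac{M\,\mathcal U(r)}{r(1-r)}\right]^2,&m>M.\end{cases}$$

For example, if $M=N\ge2$ and the largest eigenvalue is simple and equal to $b_0$, the best possible gain is $\exp[-(4/\pi+o(1))/\gamma^2]$.

## 7 Final remarks

For $M=N$ and a non-white source, the linear network is never optimal. Yet it gives the optimal information to all orders in the signal-to-noise ratio, and in the range (12) every fixed non-linearity is harmful at small coupling.

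Eq. (14) explains how these facts fit together. Signalling an input of size $t$ through a quiet output saves $\omega t^2/2$, while the ambiguity caused by the output noise costs about $\mathcal U(r)\,t$ at low power. A burst pays only beyond $t\simeq2\,\mathcal U(r)/\omega$, and the rarity of such inputs sets the exponent.

We have not determined the perturbative threshold when all output directions are in use, since there (12) is only a sufficient condition for stability. Theorem 3 concerns arbitrary maps, and the exponent for a transfer function common to all units may differ. Its error terms depend on $N$ and $M$. How large the network must be for the gain to stop being exponentially small remains open.
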